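# Convergence to local minimizers from almost every starting point for a nonmonotone adaptive trust region method on generic coercive $C^2$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saeidian and Peyghami proved that their nonmonotone adaptive trust region method with a scalar Hessian model satisfies $\liminf\|g_k\|=0$ on $C^2$ functions with a bounded level set. We obtain second-order convergence for the same deterministic method when its acceptance parameter satisfies $\mu<1/2$. For a Baire generic $C^2$ objective and almost every starting point with a bounded level set, the whole sequence converges R-linearly to a local minimizer with positive definite Hessian. The same holds for almost every objective, in the sense of prevalence, among those with a Dini continuous Hessian. The proof covers a class of step size rules that includes standard Armijo backtracking and the safeguarded global Barzilai–Borwein method, again with $\mu<1/2$. Examples show that some objectives must be excluded, and that for this class of rules as a whole the generic statement is false in $C^3$.

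**Keywords:** Trust region methods; Nonmonotone technique; Saddle point avoidance; Generic properties; Global convergence.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f\in C^2(\mathbb R^n)$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method minimizes a model of $f$ on a ball around $x_k$ and accepts the step if it achieves a fraction $\mu$ of the predicted reduction. Nonmonotone methods measure the reduction from a reference value that may exceed $f_k$. Grippo et al. [7] and Ahookhosh and Amini [1] used, respectively,

$$F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad R_k=\epsilon_kF_k+(1-\epsilon_k)f_k,\quad \epsilon_k\in[0,1].\tag{2}$$

Saeidian and Peyghami [19] combined $R_k$ with an adaptive radius and a scalar model Hessian of Barzilai–Borwein type [2, 3]. Their main theorem states that, if the initial level set is bounded, the method stops at a stationary point or $\liminf\|g_k\|=0$.

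The first-order theory of nonmonotone methods now goes much further. Cartis et al. [4] bounded the number of iterations needed to reach $\|g_k\|\le\varepsilon$ by $O(\varepsilon^{-2})$, and Gratton et al. [6] refined this to $o(\varepsilon^{-2})$. Under the Kurdyka–Łojasiewicz property, Qian et al. [17], Jia and Wang [9] and Liu et al. [12] obtained convergence of the whole sequence, with rates. In all these results the limit may be a *saddle*, by which we mean a stationary point whose Hessian has a negative eigenvalue.

Saddle avoidance has been studied separately. Lee et al. [11] proved it for almost every starting point when the step size is small and constant. Muşat and Boumal treated a modified Armijo rule whose step sizes eventually stabilize [13], and step size schedules fixed in advance [14]. Other results use randomness inside the iteration, as in Pemantle [15] and the trust region method of Dragomir et al. [5]. These theorems do not cover the method of [19]. It is deterministic, its step sizes depend discontinuously on the history of the run, and they need not stabilize or be small. We know of no saddle avoidance theorem for it, or for the unmodified Armijo and global Barzilai–Borwein [18] methods, on general nonquadratic objectives.

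We prove such a theorem by excluding a negligible set of objectives, while leaving the method unchanged. Assume that $\mu<1/2$ and that the run is bounded, as it is under the assumption of [19]. The iterates then converge R-linearly to a local minimizer with positive definite Hessian in each of the following situations:

- the objective belongs to a certain residual subset of $C^2(\mathbb R^n)$, and $x_0$ lies outside a null set;
- $x_0$ is arbitrary and the objective is $f+h$, where $f$ is any function with a locally Dini continuous Hessian and $h$ is almost any sample of a fixed, arbitrarily small random function.

Convergence to *some* stationary point is to be expected here, since generic functions are Morse functions. The new part is the exclusion of saddles. We construct two opposite perturbations near a saddle such that no starting point is attracted to the saddle under both, whatever step sizes the rule selects. A translation argument in the style of Pettis [16] then gives the category statement. For the measure statement we use prevalence, due to Hunt et al. [8], and the principle of repeated chances of escape familiar from [15].

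Section 2 recalls the algorithm and defines the class of rules. Section 3 contains the analysis, Section 4 gives two examples limiting further improvement, and Section 5 concludes.

## 2 The algorithm

The subproblem of [19] is

$$\min\ g_k^Td+\tfrac12\gamma_k\|d\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{3}$$

Let $d_k$ be its solution and $-Pred_k$ its optimal value, and put $r_k=(R_k-f(x_k+d_k))/Pred_k$. The curvature estimate, taken from [3], is

$$\hat\gamma_{k+1}=\frac{4(f_k-f_{k+1})+3g_{k+1}^Td_k+g_k^Td_k}{\|d_k\|^2}.\tag{4}$$

The weights $\epsilon_k$ may be prescribed in advance or be Borel functions of the data computed so far. The stopping tolerance is zero.

**Algorithm 1** (Saeidian and Peyghami [19])

**Input:** $x_0$; $0<\mu<\mu_1<\mu_2\le1$; $0<\sigma_0<1<\sigma_1$; $0<\theta_1<\theta_2$; $\epsilon,\delta,\nu_{\max},\Delta_{\max}>0$; the memory $M$.

**Step 0:** Put $k=0$ and $\gamma_0=\nu_0=1$.

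**Step 1:** Stop if $g_k=0$. Otherwise put $\Delta_k=\min\{\nu_k\|g_k\|/\gamma_k,\Delta_{\max}\}$.

**Step 2:** Solve (3). While $r_k<\mu$, multiply $\Delta_k$ by $\sigma_0$ and solve (3) again. Then put $x_{k+1}=x_k+d_k$.

**Step 3:** Put $\gamma_{k+1}=\hat\gamma_{k+1}$ if this number is nonnegative, and $\gamma_{k+1}=\delta/\|d_k\|^2$ otherwise. Replace a value $\le\epsilon$ by $\theta_1$, and a value $\ge1/\epsilon$ by $\theta_2$.

**Step 4:** Let $\nu_{k+1}$ be $\sigma_0\nu_k$ if $r_k<\mu_1$, be $\min\{\sigma_1\nu_k,\nu_{\max}\}$ if $r_k>\mu_2$, and be $\nu_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 1.** We have $\gamma_-\le\gamma_k\le\gamma_+$, where $\gamma_-=\min\{1,\epsilon,\theta_1\}$ and $\gamma_+=\max\{1,1/\epsilon,\theta_2\}$. The solution of (3) is $-\alpha g_k$ with $\alpha=\min\{1/\gamma_k,\Delta_k/\|g_k\|\}$. Hence

$$\tfrac12\alpha\|g_k\|^2\le Pred_k\le\alpha\|g_k\|^2.\tag{5}$$

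The analysis uses only the following features of the algorithm.

**Definition 1.** A *gradient scheme* is a method that, in iteration $k$, examines finitely many trial points $x_k-\alpha g_k$ with $\alpha>0$. It rejects all but the last, which becomes $x_{k+1}=x_k-\alpha_kg_k$. It stops if and only if $g_k=0$, and we then put $x_j=x_k$ and $\alpha_j=1$ for $j\ge k$. For some constants $M\ge0$, $c>0$ and $\mu\in(0,1)$, it must satisfy the following conditions on every $f\in C^2(\mathbb R^n)$.

- **P1.** Each trial step size and each decision is a Borel function of $x_0$ and of the values of $f$ and $\nabla f$ at $x_0$ and at the trial points examined so far.
- **P2.** For each bounded run there is $q$ such that $1/q\le\alpha_k\le q$ for all $k$.
- **P3.** $f_{k+1}\le F_k-c\alpha_k\|g_k\|^2$.
- **P4.** A trial point $y=x_k-\alpha g_k$ with $f(y)\le f_k-\mu\alpha\|g_k\|^2$ is accepted.

**Remark 2.** Monotone or max-type Armijo backtracking along $-g_k$ is a gradient scheme, by the descent lemma, if its first trial steps and reduction factors are chosen as in P1 from compact subsets of $(0,\infty)$ and $(0,1)$, respectively. This includes the global Barzilai–Borwein method with such safeguards.

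## 3 Convergence analysis

The assumption of [19] amounts to the following.

**A1.** $f\in C^2(\mathbb R^n)$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

By P3, the sequence $F_k$ is nonincreasing and the iterates stay in $\Omega$. Thus A1 makes the run bounded.

**Lemma 1.** *Algorithm 1 is a gradient scheme with the same $M$ and $\mu$, and with $c=\mu/2$.*

*Proof.* P1 is clear, and P3 and P4 follow from (5) and $f_k\le R_k\le F_k$.

Given a bounded set of iterates, let $G$ bound their gradient norms. Let $L_0>0$ be a Lipschitz constant of $\nabla f$ on a ball containing their $\Delta_{\max}$-neighborhood. If $\alpha\le\alpha^*:=2(1-\mu_1)/L_0$, then

$$R_k-f(x_k-\alpha g_k)\ge\mu_1\alpha\|g_k\|^2\ge\mu_1Pred_k.$$

Applied to a single iterate, this shows that the loop in Step 2 is finite.

Now consider a bounded run. If $\nu_k\le\gamma_-\alpha^*$, the first trial has $r_k\ge\mu_1$, so $\nu_{k+1}\ge\min\{\nu_k,\nu_{\max}\}$. By induction, $\nu_k\ge\nu_-:=\min\{1,\nu_{\max},\sigma_0\gamma_-\alpha^*\}$. A rejected step size exceeds $\alpha^*$, and the next one is at least $\sigma_0$ times as large. Therefore

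$$\min\{\nu_-/\gamma_+,\ \Delta_{\max}/G,\ \sigma_0\alpha^*\}\le\alpha_k\le1/\gamma_-,$$

which is P2. □

From now on we fix a gradient scheme and put $N=M+1$. The next lemma is the usual block estimate for max-type rules; compare [4, 7, 9].

**Lemma 2.** *Suppose that, for $k\ge k_0$, we have $1/q\le\alpha_k\le q$ and the iterates lie in a closed ball on which $\nabla f$ is $L_0$-Lipschitz. Put $\Lambda=1+qL_0$ and $c_1=c/(q\Lambda^{2N})$. Then*

$$F_k-F_{k+N}\ge c_1\|g_{k+N}\|^2\qquad(k\ge k_0),\tag{6}$$

*and consequently $\sum_k\|g_k\|^2<\infty$.*

*Proof.* Choose $j\in\{k,\dots,k+M\}$ with $f_{j+1}=F_{k+N}$. By P3, $F_{k+N}\le F_k-(c/q)\|g_j\|^2$. Since $\|g_{l+1}\|\le\Lambda\|g_l\|$ for $l\ge k_0$, we obtain (6). The sequence $F_k$ is bounded below, so summing (6) proves the last assertion. □

In Lemmas 3–6 we assume $\mu<1/2$. For a nonsingular symmetric matrix $H$, write

$$b=\|H^{-1}\|^{-1},\qquad L=\|H\|,\qquad \eta=(1-2\mu)b/4.$$

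**Lemma 3.** *Let $\|\nabla^2f-H\|\le\eta$ on a closed ball $B$ containing a stationary point $x^*$. Suppose that $x_k\in B$ and $1/q\le\alpha_k\le q$ for $k\ge k_0$. There are $C\ge1$ and $\rho\in(0,1)$, depending only on $H$, $q$ and the scheme, such that for $k\ge k_0$:*

i) *$\|x_j-x^*\|\le C\rho^{j-k}\|x_k-x^*\|$ for all $j\ge k$;*

ii) *if a trial point $y\in B$ is rejected in iteration $k$, then $\|x_k-x^*\|\le C\|y-x^*\|$.*

*Proof.* Normalize $x^*=0$ and $f(0)=0$. On $B$ the gradient is $2L$-Lipschitz, and

$$\tfrac b2\|x\|\le\|\nabla f(x)\|\le2L\|x\|,\qquad f(x)\le L\|x\|^2.\tag{7}$$

i) Lemma 2 and (7) give $x_j\to0$, so $F_j$ decreases to $0$. Also $\|x_{j+1}\|\le\Lambda\|x_j\|$ for $j\ge k_0$, where $\Lambda=1+2qL$. Summing (6) from the index $k+M$ gives

$$c_1\sum_{j>k+2M}\|g_j\|^2\le NF_{k+M}\le NL\Lambda^{2M}\|x_k\|^2.$$

We use (7) for these terms and $\|x_j\|\le\Lambda^{2M}\|x_k\|$ for $k\le j\le k+2M$. This yields

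$$S_k:=\sum_{j\ge k}\|x_j\|^2\le C_0\|x_k\|^2,$$

where $C_0>1$ has the stated dependence. Hence $S_{k+1}\le(1-1/C_0)S_k$, and $\|x_j\|^2\le C_0(1-1/C_0)^{j-k}\|x_k\|^2$.

ii) Put $d=y-x_k=-\alpha g_k$. We have

$$f(y)-f_k=\tfrac12(g_k+\nabla f(y))^Td+\int_0^1(\tfrac12-t)\,d^T\big(\nabla^2f(x_k+td)-H\big)d\,dt,$$

and the integral is at most $\eta\|d\|^2/4$. Suppose that $\|y\|\le\eta\|x_k\|/(2L)$. Then $\|\nabla f(y)\|\le\eta\|x_k\|$ and $\|d\|\le2\|x_k\|$. By (7),

$$f(y)-f_k\le-\tfrac12\|g_k\|\|d\|+\eta\|x_k\|\|d\|\le-\Big(\frac12-\frac{2\eta}b\Big)\|g_k\|\|d\|=-\mu\alpha\|g_k\|^2.$$

By P4, such a point is accepted. Thus ii) holds for any $C\ge2L/\eta$. □

We now divide the runs that converge to nondegenerate saddles into countably many families. A *trap* is a tuple $\iota=(B,H,k_0,q)$. Here $B$ is a closed ball with rational center and radius, $H$ is a nonsingular rational symmetric matrix with a negative eigenvalue, and $k_0,q$ are positive integers. Let $E_\iota(f)$ be the set of starting points for which the following hold:

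- **T1.** $\|\nabla^2f-H\|\le\eta$ on $B$, and $f$ has a stationary point $x^*$ in the concentric closed ball of half the radius.
- **T2.** $x_k\in B$ and $1/q\le\alpha_k\le q$ for $k\ge k_0$.
- **T3.** Each of $x_0$ and the trial points of the iterations $k<k_0$ either equals $x^*$ or has distance at least $1/q$ from it.

The point $x^*$ is unique by (7). Every run converging to a nondegenerate saddle satisfies T1–T3 for some trap: choose $H$, $B$, $k_0$ and $q$ in this order.

Give $C^2(\mathbb R^n)$, for the moment, the separable topology of $C^2$ convergence on compact sets. Then T1 is a closed condition, $x^*$ depends continuously on $f$, and the trial points are Borel functions of $(f,x_0)$ by P1. Hence $\{(f,x_0):x_0\in E_\iota(f)\}$ is a Borel set.

Fix $\chi\in C^\infty(\mathbb R^n)$ with $0\le\chi\le1$, equal to $1$ for $\|x\|\le1/4$ and supported in $\{\|x\|<1/2\}$. For $a\in\mathbb R^n$, a unit vector $v$ and $A,\tau>0$, define

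$$\psi_{a,v,A,\tau}(x)=A\tau\,v^T(x-a)\,\chi\Big(\frac{x-a}\tau\Big).$$

Its gradient equals $A\tau v$ for $\|x-a\|\le\tau/4$, and

$$\|D^j\psi_{a,v,A,\tau}\|_\infty\le C_\chi A\tau^{2-j}\qquad(0\le j\le3).\tag{8}$$

The following lemma is the main step.

**Lemma 4.** *For each trap $\iota$ there is $\kappa\in(0,1/16]$ with the following property. Let $\bar x\in B$, let $\bar H$ be symmetric with $\|\bar H-H\|\le2\eta$, and let $e$ be a unit eigenvector of $\bar H$ for a negative eigenvalue. Let $\psi=\psi_{a,v,A,\tau}$, where*

$$A,\tau\le\kappa,\qquad\|a-\bar x\|\le\kappa\tau,\qquad\|v-e\|\le\kappa.$$

*If $f\in C^2(\mathbb R^n)$ satisfies*

$$\|\nabla f(x)-\bar H(x-\bar x)\|\le\kappa A\tau\quad\text{whenever }\|x-\bar x\|\le\tau/\kappa,\tag{9}$$

*then $E_\iota(f+\psi)\cap E_\iota(f-\psi)=\emptyset$.*

*Proof.* The constants below depend only on $\iota$, $\chi$ and the scheme, and $\kappa$ is taken small in terms of them. Suppose that $x_0$ lies in both sets. Let $x^\pm$ be the stationary points of $f\pm\psi$ given by T1.

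*Location of the saddles.* By (9), $\|\nabla(f\pm\psi)(\bar x)\|\le2A\tau$. Thus (7) gives $\|x^\pm-\bar x\|\le4A\tau/b\le\tau/16$, and so $\|x^\pm-a\|\le\tau/8$. At these points the gradients of $f+\psi$ and $f-\psi$ differ by $2A\tau v$. Hence $x^+\ne x^-$.

Every point of $D=\{x:\|x-a\|<\tau/2\}$ is within $\tau$ of both saddles. For small $\kappa$ we have $D\subset B$ and $\tau<1/q$.

*A common iterate near the saddles.* By Lemma 3, the two runs converge to $x^+$ and $x^-$, so each evaluates its objective at a point of $D$. The two objectives and their gradients agree outside $D$. By P1, the runs coincide until their first evaluation in $D$, which occurs at the same point $y$.

If $y$ were $x_0$ or a trial point of an iteration $k<k_0$, then T3 would give $x^+=y=x^-$. So $y$ is a trial point of an iteration $k\ge k_0$. If both runs accept it, put $j=k+1$. Otherwise put $j=k$ and apply Lemma 3 ii) to a run that rejects it. In either case the runs share $x_j$, and $\|x_j-x^\pm\|\le(C+1)\tau$.

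By Lemma 3 i), each run satisfies $\|x_l-x^\pm\|\le C(C+1)\rho^{l-j}\tau$ for $l\ge j$, with its own sign. For small $\kappa$, (9) therefore applies at all these iterates. Fix $T$ with $C(C+1)\rho^T\le1/8$. Then $\|x_{j+T}-a\|\le\tau/4$ in both runs.

*One of the runs escapes.* Choose $s\in\{1,-1\}$ with $s\,e^T(x_j-\bar x)\le0$, and follow the run for $f+s\psi$. Put

$$w_l=-\frac{s\,e^T(x_l-\bar x)}{A\tau},\qquad\chi_l=\chi\Big(\frac{x_l-a}\tau\Big).$$

Then $w_j\ge0$ and $\chi_{j+T}=1$. Write $\bar He=-\lambda e$. Since $2\eta\le b/2$, we have $b/2\le\lambda\le2L$.

If $x_l\in D$, then $|v^T(x_l-a)|\le A\tau|w_l|+2\kappa\tau$. Since $e^Tv\ge1/2$, differentiating $\psi$ gives

$$\frac{e^T\nabla\psi(x_l)}{A\tau}\ge\frac{\chi_l}2-\|\nabla\chi\|_\infty(A|w_l|+2\kappa).$$

This also holds outside $D$. Together with (9) and $A\le\kappa$, it yields

$$w_{l+1}\ge w_l+\alpha_l\Big(\lambda w_l-C_1\kappa|w_l|+\frac{\chi_l}2-C_1\kappa\Big)\qquad(l\ge j),\tag{10}$$

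where $C_1=1+2\|\nabla\chi\|_\infty$. Take $C_1\kappa\le b/(32q)$. Then $\lambda w-C_1\kappa|w|$ is at least $bw/4$ for $w\ge0$, and at least $3Lw$ for $w<0$. Hence

$$w_{l+1}\ge(1+3qL)\min\{w_l,0\}+\frac{\chi_l}{2q}-qC_1\kappa.$$

Apply this $T+1$ times, starting from $w_j\ge0$. For a constant $C_2$ and small $\kappa$, we obtain

$$w_{j+T+1}\ge\frac1{2q}-C_2\kappa\ge\frac1{4q}.$$

Whenever $w_l\ge1/(4q)$, inequality (10) gives $w_{l+1}\ge w_l+b/(32q^2)$. Thus $w_l\to\infty$, which contradicts T2. □

Let $\|h\|_{C^2}=\max_{j\le2}\|D^jh\|_\infty$. From now on, $C^2(\mathbb R^n)$ carries the complete metric $\min\{1,\|f-\tilde f\|_{C^2}\}$. A set is *residual* if it contains a countable intersection of dense open sets. The coercive functions form an open and closed subset, so a residual set is also residual, and dense, among the coercive functions.

**Lemma 5.** *For each trap $\iota$ and each finite Borel measure $\pi$ on $\mathbb R^n$, the set of $f$ with $\pi(E_\iota(f))=0$ is residual.*

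*Proof.* Let $J(f)\in L^1(\pi)$ be the indicator function of $E_\iota(f)$. By Fubini's theorem, its distance to any fixed element of $L^1(\pi)$ is a Borel function of $f$ for convergence on compact sets, hence also for the present finer topology. Since $L^1(\pi)$ is separable, $J$ is Borel. A Borel map into a second countable space has a continuous restriction to some residual set [10, Theorem 8.38]. Let $\mathcal R$ be such a set for $J$.

Suppose that $f\in\mathcal R$ and $m=\pi(E_\iota(f))>0$. Choose an open neighborhood $U$ of $f$ such that $\|J(\tilde f)-J(f)\|_{L^1}<m/2$ for $\tilde f\in U\cap\mathcal R$. Any two of the sets $E_\iota(\tilde f)$ with $\tilde f\in U\cap\mathcal R$ then intersect.

Take $a=\bar x=x^*$ from T1 and $\bar H=\nabla^2f(\bar x)$, and let $v=e$ be a unit eigenvector for a negative eigenvalue. By (8), we can fix $A\le\kappa$ such that $f\pm\psi\in U$ for all $\tau\le\kappa$. By differentiability of $\nabla f$ at $\bar x$, we can then fix $\tau\le\kappa$ such that (9) holds with half its right-hand side.

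The set $(\mathcal R-\psi)\cap(\mathcal R+\psi)$ is residual, hence dense. Choose $\tilde f$ in it so close to $f$ that $\tilde f$ satisfies (9) and $\tilde f\pm\psi\in U$. Then $E_\iota(\tilde f+\psi)$ and $E_\iota(\tilde f-\psi)$ intersect, contrary to Lemma 4. □

For the measure statement, fix $\beta\in[0,1)$ and put

$$\omega_{f,K}(t)=\sup\{\|\nabla^2f(x)-\nabla^2f(y)\|:x,y\in K,\ \|x-y\|\le t\}.$$

**A2.** $f\in C^2(\mathbb R^n)$, and $\int_0^1\omega_{f,K}(t)\,t^{-1-\beta}dt<\infty$ for every ball $K$.

For $\beta=0$ this is local Dini continuity of the Hessian. Every $C^3$ function satisfies A2 for every $\beta<1$. Let $X_\beta$ be the Banach space of $C^2$ functions with finite norm

$$\|h\|_\beta=\|h\|_{C^2}+\int_0^1\omega_{h,\mathbb R^n}(t)\,t^{-1-\beta}dt.$$

We construct a random element of $X_\beta$. Fix $\zeta>0$, and put

$$t_m=2^{-2^m},\qquad W(t)=\int_t^1u^{-1-\beta}du,\qquad \Phi(x)=(\arctan x^{(1)},\dots,\arctan x^{(n)}).$$

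Choose the following independently and uniformly, for $i\ge1$ and $z\in\mathbb Z^n$:

- a vector $p$ in the ball of radius $\zeta$ about the origin;
- integers $m_i\in[4^i,2\cdot4^i)$;
- shifts $o_i\in[0,1]^n$ and unit vectors $v_i$;
- coefficients $\xi_{i,z}\in\{-1,0,1\}$.

With $\tau_i=t_{m_i}$, $A_i=\zeta/(i^2W(\tau_i))$ and $a_{i,z}=\tau_i(z+o_i)$, define

$$h_0=p^T\Phi,\qquad h_i=\sum_{\|\tau_iz\|\le i}\xi_{i,z}\,\psi_{a_{i,z},v_i,A_i,\tau_i},\qquad h=\sum_{i\ge0}h_i.\tag{11}$$

The summands of $h_i$ have disjoint supports, so (8) gives $\omega_{h_i,\mathbb R^n}(t)=O(A_i\min\{1,t/\tau_i\})$. Since $W(t)\ge t^{-\beta}/4$ for $t\le1/2$, it follows that $\|h_i\|_\beta=O(\zeta/i^2)$. Each $h_i$ depends continuously on parameters in a compact set, and the series converges uniformly in these parameters. Thus the law $\mathbb P$ of $h$ has compact support in $X_\beta$, and $\|h\|_\beta=O(\zeta)$.

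**Lemma 6.** *If $f$ satisfies A2, then $\mathbb P(x_0\in E_\iota(f+h))=0$ for every $x_0$ and every trap $\iota$.*

*Proof.* Let $\omega=\omega_{f,2B}$, where $2B$ is the concentric ball of twice the radius. We first record three estimates:

$$\mathbb E\,\frac{\omega(\tau_i)}{A_i}\to0,\qquad \frac{\tau_i}{A_i}\Big\|D^3\sum_{l<i}h_l\Big\|_\infty\to0,\qquad\frac1{A_i\tau_i}\Big\|\nabla\sum_{l>i}h_l\Big\|_\infty\to0.\tag{12}$$

The last two hold uniformly over all outcomes.

For the first, note that $W(\sqrt t)\le W(t)/2$ and $t_{m-1}=\sqrt{t_m}$. Therefore

$$\omega(t_m)W(t_m)\le2\int_{t_m}^{t_{m-1}}\omega(t)\,t^{-1-\beta}dt.$$

These numbers are summable by A2, so the expectation is $O(i^24^{-i})$.

For the second, (8) bounds the third derivative by $O(1/\tau_{i-1})$. With $m=m_i$, we have $m_{i-1}\le m/2$, $i\le m$ and $W(\tau_i)\le2^m\tau_i^{-\beta}$. The expression is therefore $O\big(m^2\,2^{m+2^{m/2}-(1-\beta)2^m}\big)$, which tends to zero.

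The third follows from (8), because $A_l\le A_i$ for $l>i$ and $\sum_{l>i}\tau_l\le2\tau_i^2$.

Let $\mathcal E$ be the event $x_0\in E_\iota(f+h)$. Let $\mathcal F_i$ be generated by $p$ and the variables with first index less than $i$, and put $\phi_i=f+\sum_{l<i}h_l$. Let $\mathcal D_i\in\mathcal F_i$ be the event that $\|\nabla^2\phi_i-H\|\le2\eta$ on $B$ and $\phi_i$ has a stationary point $\bar x\in B$. This point is unique because $2\eta<b$. Put $\bar H=\nabla^2\phi_i(\bar x)$. Nondegenerate stationary points persist under small $C^2$ perturbations, so every outcome in $\mathcal E$ lies in $\mathcal D_i$ for all large $i$.

Take $\kappa$ from Lemma 4. Let $\mathcal G_i\subset\mathcal D_i$ be the event that, in addition:

1. $\omega(\tau_i)\le\kappa^3A_i/4$;
2. $v_i$ is within $\kappa$ of a unit eigenvector of $\bar H$ for a negative eigenvalue;
3. $\|a_{i,z}-\bar x\|\le\kappa\tau_i$ for some $z$, which is then unique;
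4. $\xi_{i,z}\ne0$, and $\xi_{i,z'}=0$ whenever $0<\|z'-z\|\le1+1/\kappa$.

Condition on $\mathcal F_i$, within $\mathcal D_i$, and expose $m_i$, $v_i$, $o_i$ and the $\xi_{i,z}$ in this order. For large $i$, condition 1 has probability at least $1/2$ by (12). Conditions 2–4 have successive conditional probabilities bounded below in terms of $n$ and $\kappa$. Hence there is $c_2>0$ with $\mathbb P(\mathcal G_i\mid\mathcal F_i)\ge c_2$ on $\mathcal D_i$ for all large $i$.

For large $i$, the index $z$ in condition 3 occurs in (11). On $\mathcal G_i$ we can then write $f+h=\tilde f+\xi_{i,z}\psi$, where $\psi=\psi_{a_{i,z},v_i,A_i,\tau_i}$. On the ball $\|x-\bar x\|\le\tau_i/\kappa$, which lies in $2B$, condition 4 gives $\tilde f=\phi_i+\sum_{l>i}h_l$. Subadditivity gives $\omega(\tau_i/\kappa)\le2\omega(\tau_i)/\kappa$. By (12) and condition 1, on this ball

$$\|\nabla\tilde f(x)-\bar H(x-\bar x)\|\le\frac{2\tau_i}{\kappa^2}\,\omega(\tau_i)+o(A_i\tau_i)\le\kappa A_i\tau_i$$

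for all $i$ beyond a deterministic index. So Lemma 4 applies to $\tilde f$.

Reversing the sign of $\xi_{i,z}$ is a measure preserving involution of $\mathcal G_i$, since $z$ does not depend on the coefficients $\xi_{i,\cdot}$. It changes neither $\tilde f$ nor the variables generating $\mathcal F_i$. By Lemma 4, an outcome and its image cannot both lie in $\mathcal E$. Hence, for all large $i$,

$$\mathbb P(\mathcal E\mid\mathcal F_i)\le1-c_2/2\quad\text{on }\mathcal D_i.$$

By Lévy's zero–one law, the left-hand side tends to $1$ almost surely on $\mathcal E$. Thus $\mathbb P(\mathcal E)=0$. □

Call $x_0$ *good for $f$* if the following implication holds: if the run on $f$ from $x_0$ is bounded, then there are $x^*$, $K>0$ and $\rho\in(0,1)$ with

$$\nabla f(x^*)=0,\qquad\nabla^2f(x^*)\succ0,\qquad\|x_k-x^*\|\le K\rho^k\quad\text{for all }k.\tag{13}$$

In particular, (13) holds at every good starting point satisfying A1, and so at every good starting point of a coercive function.

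**Theorem 1.** *Consider Algorithm 1, or any other gradient scheme.*

i) *Under A1, $\sum_k\|g_k\|^2<\infty$, and hence $\lim_{k\to\infty}\|g_k\|=0$.*

ii) *Let $\mu<1/2$, and let $\pi$ be Lebesgue measure or any other $\sigma$-finite Borel measure on $\mathbb R^n$. There is a residual set of $f\in C^2(\mathbb R^n)$ for which $\pi$-almost every starting point is good.*

iii) *Let $\mu<1/2$ and $0\le\beta<1$. Every neighborhood of $0$ in $X_\beta$ carries a compactly supported probability measure $\mathbb P$, independent of the scheme, with the following property. For every $f$ satisfying A2 and every $x_0$, the point $x_0$ is good for $f+h$ for $\mathbb P$-almost every $h$. Moreover, for each such $f$ and $\mathbb P$-almost every $h$, Lebesgue almost every starting point is good for $f+h$.*

*Proof.* Part i) follows from Lemmas 1 and 2.

Now let $\mu<1/2$. Suppose that $f$ is a Morse function, meaning that all its stationary points are nondegenerate. On a bounded run, Lemma 2 and P2 give $g_k\to0$ and $x_{k+1}-x_k\to0$. The set of accumulation points is then connected and consists of isolated stationary points, so the run converges to a point $x^*$. If $\nabla^2f(x^*)\succ0$, Lemma 3 with $H=\nabla^2f(x^*)$ gives (13). Otherwise $x_0\in E_\iota(f)$ for some trap. Thus, for a Morse function, every point outside the countable union $\bigcup_\iota E_\iota(f)$ is good.

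Next, $\Phi$ is a diffeomorphism onto an open cube. For any $f\in C^2(\mathbb R^n)$, the function $f+p^T\Phi$ is Morse exactly when $-p$ is a regular value of the $C^1$ map $\nabla(f\circ\Phi^{-1})$. By Sard's theorem, this holds for almost every $p$.

It follows that the Morse functions are dense. Having no degenerate stationary point in a given closed ball is an open condition, so they form a residual Borel set. Replace $\pi$ by a finite measure with the same null sets, and intersect this residual set with those of Lemma 5. This proves ii).

For iii), take the law of (11) with $\zeta$ small. Conditioning on all variables except $p$ shows that $f+h$ is almost surely Morse. Lemma 6 then gives the first assertion. The second follows from Fubini's theorem, applied to the Borel sets $\{(h,x_0):x_0\in E_\iota(f+h)\}$. □

**Remark 3.** Part i) contains the main theorem of [19]. It follows known arguments, and the contribution lies in ii) and iii). Assumption A2 is preserved by adding any element of $X_\beta$, and $\mathbb P$ does not depend on $f$. Hence iii) shows that the perturbations $h$ for which almost every starting point is good for $f+h$ are *prevalent* in $X_\beta$ in the sense of [8]: their complement lies in a Borel set all of whose translates are $\mathbb P$-null.

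## 4 Examples

The first example shows that "a residual set of $f$" cannot be replaced by "every $f$", even among smooth coercive functions.

**Example 1.** Choose $a$ with $0<\|a\|<\Delta_{\max}$. Let $f$ be smooth and coercive, equal to $\|x\|^2/2$ near $a$, and equal near $0$ to a nondegenerate quadratic form with a negative eigenvalue. For every $x_0$ near $a$, Algorithm 1 computes $d_0=-x_0$ and $r_0=1$. It therefore stops at the saddle $x_1=0$.

The second example shows that, for gradient schemes as a class, the perturbations in Theorem 1 cannot be required to be small in $C^3$.

**Example 2.** *For $n=2$ there are a gradient scheme with $\mu=1/4$, a smooth coercive function $f_*$ and a disc $Q$ with the following property. If $f\in C^3(\mathbb R^2)$ is sufficiently close to $f_*$ in the $C^3$ norm on the unit disc, then every run on $f$ starting in $Q$ converges to a nondegenerate saddle.*

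*Proof.* Let $f_*(s,u)=s^2/2-u^2/2+us^2$ on the unit disc, and extend it smoothly and coercively. Define

$$T_\alpha(v)=\frac{(1+\alpha)v-\alpha}{(1-\alpha)^2}.$$

This map has the fixed point $1/(3-\alpha)$. Let $t=t(v)$ be the affine coordinate that equals $0$ at the fixed point for $\alpha=1/20$ and $1$ at the fixed point for $\alpha=1/10$. In this coordinate the two maps are, respectively,

$$t\mapsto\tfrac{420}{361}\,t,\qquad t\mapsto1-\tfrac{110}{81}(1-t).\tag{14}$$

The scheme is monotone Armijo backtracking by halving, with $c=\mu=1/4$. Its first trial step for $k=0$ is $1/20$. For $k\ge1$, put $\alpha=\alpha_{k-1}$ and compute

$$D_k=\frac{\det(g_{k-1},g_k)}{\|g_{k-1}\|^3},\qquad\hat v_k=T_\alpha\Big(\frac{\alpha^2-D_k}{2\alpha}\Big).$$

The first trial step is $1/20$ if $t(\hat v_k)\le1/2$, and $1/10$ otherwise. The scheme is invariant under translations and rotations.

Let $f$ be within a small distance $\zeta$ of $f_*$ in $C^3$ on the unit disc. A rigid motion within $O(\zeta)$ of the identity places its saddle at $0$ and diagonalizes the Hessian there. In these coordinates put $v=u/s^2$ and

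$$V=\{0<s\le\zeta,\ 0.2\le t(v)\le0.8\}.$$

On $V$, Taylor's formula gives

$$\nabla f=\big(s(1+O(\zeta)),\ s^2(1-v+O(\zeta))\big).$$

If $x_k\in V$, the first trial is accepted, because $\|\nabla^2f\|\le2$ near $0$. Substitution then gives

$$s_{k+1}=(1-\alpha_k+O(\zeta))s_k,\qquad v_{k+1}=T_{\alpha_k}(v_k)+O(\zeta),\qquad D_{k+1}=\alpha_k^2-2\alpha_kv_k+O(\zeta).$$

Hence $\hat v_{k+1}=v_{k+1}+O(\zeta)$. Fix $\zeta$ so small that $0<s_{k+1}\le0.96s_k$ and that, in the coordinate $t$, the errors in the formulas for $v_{k+1}$ and $\hat v_{k+1}$ are at most $0.01$.

Start from a point with $0<s_0<\zeta$ and $0.3<t(v_0)<0.4$. While the run stays in $V$, the step $1/20$ is used only when $0.2\le t(v_k)\le0.51$, and the step $1/10$ only when $0.49\le t(v_k)\le0.8$. By (14), in both cases $0.22\le t(v_{k+1})\le0.74$. By induction the run stays in $V$ and converges to the saddle.

Finally, take for $Q$ a closed disc inside $\{0<s<\zeta,\ 0.3<t(u/s^2)<0.4\}$ in the original coordinates. The rigid motion tends to the identity as $f\to f_*$. So $Q$ lies in the required starting region for all $f$ sufficiently close to $f_*$. □

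## 5 Conclusion

For $\mu<1/2$, a generic $C^2$ objective and almost every starting point with a bounded level set, the conclusion $\liminf\|g_k\|=0$ of [19] improves to R-linear convergence of the iterates to a nondegenerate local minimizer. The algorithm needs no modification. The same holds for prevalent objectives in the classes defined by A2, for every $\beta<1$.

The theorem does not decide whether a particular given objective is exceptional. We also have not settled whether Algorithm 1 itself avoids saddles for generic $C^3$ or $C^\infty$ objectives. By Example 2, a proof of that would have to use more about its step sizes than P1–P4.
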